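# Exact complete convergence rates of nearest neighbor density estimators based on WOD samples with known or unknown dominating coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider widely orthant dependent (WOD) samples with common density $f$ and dominating coefficients $g(n)$, where $\ell_n=\ln(ng(n))=o(n)$. Let $f$ have smoothness $\beta\in(0,2]$ at an interior point where it is positive. We show that the nearest neighbor estimator, with a data-driven number of neighbors, converges completely at the rate $(\ell_n/n)^{\beta/(2\beta+2)}$ with an explicit constant. A clipped version that does not use $g$ loses only the factor $2^{1/(\beta+1)}$. One that does not use the smoothness loses only $2^{\beta/(\beta+1)}$. Under a regularity condition on $g$, which allows constants greater than one, powers of $n$ and $\exp(n^\nu)$ with $0<\nu<1$, all three constants are best possible among all estimators. Under the same condition, the known sufficient condition for complete consistency is also necessary for nondecreasing $k_n=o(n)$. For Lipschitz densities, clipping improves the known uniform rate $(\ell_n/n)^{1/6}$ to $(\ell_n/n)^{1/4}$, even when $g$ is unknown.

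*Mathematics subject classification:* 62G07, 62G20, 60F15.

*Keywords and phrases:* WOD samples, nearest neighbor estimator, complete consistency, exact constant, adaptation.

## 1. Introduction

Let $X_1,X_2,\dots$ have a common density $f$ and distribution function $F$. Write $a_k=a_{n,k}(x)$ for the distance from $x$ to its $k$th nearest neighbor among $X_1,\dots,X_n$. The estimator of Loftsgaarden and Quesenberry [1] is
$$f_{n,k}(x)=\frac{k}{2na_k}.\tag{1.1}$$
Its behavior for independent samples is well understood; see Devroye and Wagner [2] and Zhao and Lai [3]. Gao, Hou and Lin [4] recently studied the distances $a_k$ under strong mixing. We work with the dependence structure of Wang, Wang and Gao [5].

**Definition 1.1.** Let $g(n)\ge1$. The sequence is WOD($g$) if, for all $n$ and all real $x_1,\dots,x_n$,
$$P(X_i\le x_i,\ i\le n)\le g(n)\prod_{i\le n}P(X_i\le x_i),\qquad P(X_i>x_i,\ i\le n)\le g(n)\prod_{i\le n}P(X_i>x_i).$$

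Convergence rates for (1.1) were obtained by Yang [6] for negatively associated samples, by Wang and Hu [7] for WOD samples, and by Wang and Wu [8] for $m$-extended negatively dependent samples. The strongest WOD results that we know are due to Chen, Tang and Hao [9]. With $\ell_n=\ln(ng(n))$, they prove complete consistency when $k_n/n\to0$ and $k_n^2/(n\ell_n)\to\infty$. For Lipschitz densities they obtain the pointwise rate $(\ell_n/n)^{1/4}$ and the uniform rate $(\ell_n/n)^{1/6}$. The constants are unspecified, there are no lower bounds, and $k_n$ is computed from $g(n)$, which is rarely known.

We remove the need to know $g$, improve the uniform rate, and find the best constants. For $0<\beta\le2$, let $H_x(\beta,L)$ be the set of densities satisfying
$$|f(x+t)+f(x-t)-2f(x)|\le 2Lt^\beta\quad\text{for all }t>0,$$
and let $H(\beta,L)=\bigcap_xH_x(\beta,L)$. An $L$-Lipschitz density belongs to $H(1,L)$. A bounded density that is locally Lipschitz at $x$ belongs to some $H_x(1,L)$. Put $B=L/(\beta+1)$, $q=F(x)$, $\sigma^2=q(1-q)$ and
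$$R(e)=\min_{h>0}\Big(Bh^\beta+\frac eh\Big)=L^{\frac1{\beta+1}}\Big(\frac{\beta+1}{\beta}\,e\Big)^{\frac\beta{\beta+1}},\qquad \varepsilon_n=\sigma\sqrt{\frac{2\ell_n}n},\qquad R_n=R(\varepsilon_n).$$
For $\beta=1$ this gives $R_n=(8L^2\sigma^2\ell_n/n)^{1/4}$. When $f(x)>0$ and $0<q<1$, Theorems 3.2 and 3.3 give the following best errors in the sense of complete convergence.

| The estimator may use | Best error |
|---|---|
| $g$ and $(\beta,L)$ | $R_n$, attained by (1.1) with a data-driven $k$ |
| $(\beta,L)$ only | $2^{1/(\beta+1)}R_n$ |
| $g$ only | $2^{\beta/(\beta+1)}R_n$ |
| neither | the order $R_n$ cannot be attained for all $g,\beta,L$ |

The upper bounds need only $\ell_n=o(n)$. The lower bounds need the following condition, which excludes $g\equiv1$.

**(G)** $g$ is nondecreasing, $\ell_n=o(n)$, and for some $n_0$ we have $g(n_0)>1$ and $n^{-1}\ln g(n)$ is nonincreasing on $n\ge n_0$.

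Theorem 3.1 shows that, under (G) and for nondecreasing $k_n=o(n)$, the consistency condition of [9] is necessary. Theorem 3.4 raises the uniform exponent for Lipschitz densities from $1/6$ to $1/4$, using clipped versions of (1.1). Theorem 3.5 gives an estimator with no inputs. It attains the uniform rate almost surely, rather than completely, for rational smoothness and growth exponents.

Several ingredients have precedents.

- The order $(\ell_n/n)^{\beta/(2\beta+2)}$ alone is easy to reach with a fixed window tuned to both $g$ and $\beta$. See Li, Zhou and Liu [10] for kernel estimators under WOD.
- The function $R$ is the error of optimal numerical differentiation, as in Stechkin [11]. Seeber and Haimovich [12] found a loss of $\sqrt2$ for differentiation with an unknown noise bound.
- Our clipping rules are variants of the methods of Lepski [13] and Goldenshluger and Nemirovski [14].
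- For independent contaminated samples, Liu and Gao [15] used Lepski's method in both directions and showed that joint adaptation is impossible.
- Theorem 3.5 uses identification in the limit, in the spirit of Cover [16].

The main new tool is the construction in Lemmas 2.4 and 2.5. It hides an independent sample from a wrong density inside a WOD($g$) sequence, at asymptotically the smallest possible cost in $g$.

Throughout, $\ell_n=o(n)$, $d_n=2\sqrt{\ell_n/n}$, $F_n$ is the empirical distribution function, and $\|\cdot\|$ is the supremum norm. We write
$$Y_n\preceq r_n\quad\text{if}\quad\sum_nP(Y_n>(1+\eta)r_n)<\infty\ \text{ for every }\eta>0.$$
We write $Y_n=o_c(r_n)$ if $Y_n\preceq cr_n$ for every $c>0$. We use the conventions $0/0=0$, $c/0=\infty$ for $c>0$, and $\inf\emptyset=\infty$.

## 2. Preliminary lemmas

For a given $x$, let $N(h)=\#\{i\le n:|X_i-x|\le h\}$ and $\mu(h)=F(x+h)-F(x-h)$, and put
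$$Z(h)=\tfrac12|N(h)/n-\mu(h)|,\qquad S_k=\tfrac12|k/n-\mu(a_k)|.$$
Both are at most $\|F_n-F\|$. For $S_k$ this follows from $N(a_k-)<k\le N(a_k)$. If $f\in H_x(\beta,L)$, integration gives
$$\Big|\frac{\mu(h)}{2h}-f(x)\Big|\le Bh^\beta,\qquad \Big|\frac{N(h)}{2nh}-f(x)\Big|\le Bh^\beta+\frac{Z(h)}h.\tag{2.1}$$
Taking $h=1$ shows that $f(x)\le\frac12+B$. Hence $\mu(h)\le(1+4B)h$ for all $h$.

The first lemma is a standard Bernstein inequality (cf. Shen [17]). We need its exact leading constant.

**Lemma 2.1.** *For a WOD($g$) sequence, $s>0$ and $v\ge F(y)(1-F(y))$,*
$$P(|F_n(y)-F(y)|\ge s)\le2g(n)\exp\Big\{-\frac{ns^2}{2v+2s/3}\Big\}.$$

*Proof.* For $\lambda\ge0$, expand $e^{\lambda nF_n(y)}=\prod_i(1+(e^\lambda-1)1\{X_i\le y\})$. Apply Definition 1.1 to each term, sending unused thresholds to infinity. The expectation is then at most $g(n)$ times its value under independence. The same holds for $1-F_n(y)$, so the usual Chernoff proof of Bernstein's inequality applies. □

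Put
$$\omega_n=(\ell_n/n)^{1/4}+(\ln n)^{-1/2},\qquad s_n(u)=\sqrt{2(\sigma^2+u+\omega_n)\ell_n/n},\qquad \varrho_n=n^{-1}e^{-\sqrt{\ln n}/2}.$$
Note that $\sum_n\varrho_n(\ln n)^2<\infty$.

**Lemma 2.2.** *For a WOD($g$) sequence the following hold.*

1. *$\sum_nP(\|F_n-F\|>d_n)<\infty$.*
2. *If $0<q<1$, then $\sum_nP(\sup_{h<\delta}Z(h)>\frac32\varepsilon_n)<\infty$ for some $\delta>0$.*
3. *For all large $n$, every $h>0$ and every $k\le n$,*
$$P(Z(h)\ge s_n(\mu(h)))\le4\varrho_n,\qquad P(S_k>s_n(k/n))\le8\varrho_n.$$
4. *If the sequence is independent, there is a constant $C$ such that, outside events with summable probabilities, $Z(h)\le C(\sqrt{\mu(h)\ln n/n}+\ln n/n)$ for all $x$ and $h$.*

*Proof.* By monotonicity, the supremum of $|F_n-F|$ over $\mathbb R$ or over a compact interval exceeds its maximum over at most $n+1$ fixed points of that set by at most $1/n$. For (1), use Lemma 2.1 with $v=1/4$. For (2), choose $\delta$ so that $v=1.05\sigma^2$ is valid on $[x-\delta,x+\delta]$. In both cases the exponent eventually exceeds $2.1\ell_n$, and a union bound applies.

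For (3), let $u\in[0,1]$ and $s=s_n(u)$. For large $n$ we have $s\le d_n=o(\omega_n)$. If $\mu(h)\le u+2s$, then $v=\sigma^2+u+2s$ is valid at $y=x\pm h$. The exponent in Lemma 2.1 is then at least
$$\ell_n\frac{\sigma^2+u+\omega_n}{\sigma^2+u+3s}\ge\ell_n(1+\omega_n/2),$$
so $P(Z(h)\ge s)\le4\varrho_n$. Taking $u=\mu(h)$ gives the first bound.

Now take $u=k/n$. If $\mu(a_k)>u+2s$, then $N(h)<k$ at a fixed radius with $\mu(h)=u+2s$. If $\mu(a_k)<u-2s$, then $N(h)\ge k$ at a fixed radius with $\mu(h)=u-2s$. In both cases $Z(h)\ge s$, which gives the second bound.

For (4), apply the classical Bernstein inequality to the $O(n^2)$ intervals whose endpoints are quantiles of orders $j/n$. Every interval lies between two of these (the inner one possibly empty) whose masses differ by at most $2/n$. □

For closed intervals $I_j=[l_j,u_j]\subset[-\infty,\infty]$, set $\theta_0=0$ and let $\theta_j$ be the median of $l_j,\theta_{j-1},u_j$. Define $\operatorname{clip}(I_1,\dots,I_m)=\theta_m$.

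**Lemma 2.3.** *For every $k\le m$,*
$$\min\Big(l_k,\min_{j>k}u_j\Big)\le\theta_m\le\max\Big(u_k,\max_{j>k}l_j\Big).$$
*If all $u_j\ge0$, then $\theta_m\ge0$.*

*Proof.* We have $\theta_k\in I_k$ and $\min(\theta_{j-1},u_j)\le\theta_j\le\max(\theta_{j-1},l_j)$. □

The next two lemmas construct the sequences used in the lower bounds. Call a measurable function $\psi$ *admissible for* $(f,W,\varepsilon)$ if it vanishes outside $W$ and
$$|\psi|\le f,\qquad \int\psi=0,\qquad \sup_y\Big|\int_{-\infty}^y\psi\Big|\le\varepsilon.$$

**Lemma 2.4.** *Given $q\in(0,1)$ and $\eta\in(0,1]$, there are $\delta>0$ and $A<\infty$ with the following property. Let $W=(u,v]$, where $F(u)$ and $F(v)$ are within $\delta$ of $q$. Let $0<\varepsilon\le\delta$, and let $\psi$ be admissible for $(f,W,\varepsilon)$.*

*For each $M$ there is a set $T\subset\mathbb R^M$, determined by $u,v,F(u),F(v),\varepsilon,\eta$, which has probability at least $0.99$ under $(f+\psi)^{\otimes M}$. For $0<p\le\frac12$,*
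$$\pi=(1-2p1_T)f^{\otimes M}+p1_T\{(f+\psi)^{\otimes M}+(f-\psi)^{\otimes M}\}\tag{2.2}$$
*is a density whose one-dimensional marginals all equal $f$. For every $m\le M$, its first $m$ coordinates satisfy both orthant inequalities with the coefficient*
$$1+pA\exp\{(1+\eta)m\varepsilon^2/(2\sigma^2)\}.$$

*Proof.* Put $\tau=\eta/4$. Let $T$ consist of the points $y$ for which, for every $m\le M$, both sums
$$\sum_{i\le m}(1\{y_i\le v\}-F(v)),\qquad\sum_{i\le m}(1\{y_i>u\}-1+F(u))$$
are at most $\tau\varepsilon m+1/(\tau\varepsilon)$.

The three cells $(-\infty,u]$, $W$ and $(v,\infty)$ have the same masses under $f$ and $f\pm\psi$. Let $V_m$ denote either sum. By Hoeffding's lemma, $\exp\{8\tau\varepsilon(V_m-\tau\varepsilon m)\}$ is a supermartingale under each of the three product laws. The maximal inequality therefore bounds the probability of $T^c$ by $2e^{-8}<0.01$.

The function $1_T$ is constant on products of cells, and $\psi$ integrates to zero on each cell. Integrating $\pi-f^{\otimes M}$ over all coordinates except $y_i$ thus gives a multiple of $(f+\psi)(y_i)+(f-\psi)(y_i)-2f(y_i)=0$. Since $\pi\ge0$, it is a density with marginals $f$.

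Consider lower orthants. Let $\tilde F$ be the distribution function of $f+\psi$ or of $f-\psi$. Put $r=F(v)$ and
$$\lambda=\frac{\varepsilon}{F(u)(1-r)},\qquad w(y)=e^{-\lambda(1\{y\le v\}-r)},\qquad z=\int w\,d\tilde F.$$
We claim that the tilted distribution function $\tilde F_\lambda(y)=z^{-1}\int_{-\infty}^yw\,d\tilde F$ is at most $F(y)$. For $y\le v$, admissibility gives $\tilde F(y)\le F(y)(1+\varepsilon/F(u))$, so
$$\tilde F_\lambda(y)=\frac{\tilde F(y)}{r+(1-r)e^\lambda}\le\frac{F(y)(1+\varepsilon/F(u))}{1+(1-r)\lambda}=F(y).$$
For $y>v$, we have $1-\tilde F_\lambda(y)=(1-F(y))/(re^{-\lambda}+1-r)\ge1-F(y)$. This proves the claim.

By the definition of $T$,
$$1_T\le e^{\lambda/(\tau\varepsilon)+\lambda\tau\varepsilon m}\prod_{i\le m}w(y_i).$$
Consequently
$$\tilde F^{\otimes M}\big(T\cap\{y_i\le x_i,\ i\le m\}\big)\le e^{\lambda/(\tau\varepsilon)}(ze^{\lambda\tau\varepsilon})^m\prod_{i\le m}F(x_i).$$
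Taylor's formula gives $\ln z\le\frac12\lambda^2e^\lambda r(1-r)$. Also $\lambda/\varepsilon\to\sigma^{-2}$ uniformly as $\delta\to0$. For small $\delta$ we therefore have
$$\ln z+\lambda\tau\varepsilon\le(1+\eta)\varepsilon^2/(2\sigma^2),\qquad \lambda/(\tau\varepsilon)\le2/(\tau\sigma^2).$$
The first term of (2.2) contributes at most $\prod_{i\le m} F(x_i)$. This proves the bound with $A=2e^{2/(\tau\sigma^2)}$. Upper orthants follow by reflection, using the second sum in the definition of $T$. □

**Lemma 2.5.** *Assume (G). Fix $q\in(0,1)$ and $\kappa\in[\frac12,1)$, and take $\delta,A$ from Lemma 2.4 with $\eta=1/\kappa-1$. Suppose that each term of $n_1<n_2<\cdots$ exceeds a suitable bound depending only on $g,q,\kappa$ and the preceding terms.*

*Let $f$ be a density, and let $W_j$ be intervals as in Lemma 2.4. Let $\psi_j$ be admissible for $(f,W_j,\kappa\varepsilon_{n_j})$. Draw $X_1,\dots,X_{n_0}$ independently from $f$. Independently draw each block $(X_i)_{n_{j-1}<i\le n_j}$ from (2.2), with $\psi=\psi_j$, $\varepsilon=\kappa\varepsilon_{n_j}$ and $p=1/n_j$. Then the sequence is WOD($g$) with marginal density $f$.*

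*Proof.* Take $n_j$ large enough that $\varepsilon_{n_j}\le\delta$. For $n_{j-1}<n\le n_j$, the exponent in Lemma 2.4 for the part of block $j$ up to time $n$ is at most
$$\kappa n\ell_{n_j}/n_j\le\kappa\ln n_j+\ln g(n),$$
by (G). The coefficient of that part is thus at most $1+An_j^{\kappa-1}g(n)$.

Put $G_j=\prod_{i=1}^j(1+An_i^{\kappa-1}g(n_i))$, so that $G_0=1<g(n_0)$. If $G_{j-1}<g(n_{j-1})$, then for large enough $n_j$ and all $n_{j-1}<n\le n_j$,
$$G_{j-1}\big(1+An_j^{\kappa-1}g(n)\big)\le g(n)\Big\{\frac{G_{j-1}}{g(n_{j-1})}+G_{j-1}An_j^{\kappa-1}\Big\}<g(n).$$
By independence of the blocks, the left side is a valid coefficient for $X_1,\dots,X_n$. Taking $n=n_j$ gives $G_j<g(n_j)$, which continues the induction. □

## 3. Main results and their proofs

We begin with complete consistency.

**Theorem 3.1.** *Assume (G). Let $f$ be continuous and positive at $x$, and let $k_n$ be nondecreasing with $k_n/n\to0$. Then $f_{n,k_n}(x)\to f(x)$ completely for every WOD($g$) sequence with marginal density $f$ if and only if $k_n^2/(n\ell_n)\to\infty$.*

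*Proof.* Sufficiency is Theorem 3.1 of [9]. For necessity, note that $0<q<1$. Suppose that $k_n\le Kn\varepsilon_n/2$ infinitely often, where $K\ge1$. Choose rapidly increasing $n_j$ among these indices, and take $\kappa=\frac12$. With $\varepsilon=\varepsilon_{n_j}/2$, set
$$\psi_j(y)=f(y)\big[1\{\mu(|y-x|)<\varepsilon\}-1\{2K\varepsilon<\mu(|y-x|)<(2K+1)\varepsilon\}\big].$$
The variable $\mu(|X_1-x|)$ is uniform on $[0,1]$. Hence $\psi_j$ is admissible for $(f,W_j,\varepsilon)$, where $W_j$ is centered at $x$ and has mass $(2K+1)\varepsilon$. Lemma 2.5 gives a WOD($g$) sequence.

For $n_j/2<n\le n_j$ we have $k_n/n\le2K\varepsilon$. Put $c=1/(2K)$ and define $t_n$ by $(1+c/2)\mu(t_n)=k_n/n$. Under $f+\psi_j$, the interval $[x-t_n,x+t_n]$ has mass
$$\mu(t_n)+\min(\mu(t_n),\varepsilon)\ge(1+c)\mu(t_n).$$
If $n_j/n_{j-1}$ is large, the number of points in this interval among $n-n_{j-1}$ independent draws from $f+\psi_j$ has mean at least $k_n$. A binomial variable is at least the integer part of its mean with probability at least $\frac12$ [18]. So (2.2) gives $P(a_{n,k_n}\le t_n)\ge0.49/n_j$.

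On this event,
$$f_{n,k_n}(x)\ge(1+c/2)\frac{\mu(t_n)}{2t_n}\longrightarrow(1+c/2)f(x).$$
Each range $n_j/2<n\le n_j$ contributes at least $0.24$ to the sum of these probabilities. Complete convergence therefore fails. □

We now define the estimators. Let
$$\mathcal K_n=\{\lfloor e^{i/\ln n}\rfloor:i\in\mathbb Z,\ 0\le i\le(\ln n)^2\},\qquad e_k=\sqrt{2\{F_n(x)(1-F_n(x))+k/n+2\omega_n\}\ell_n/n}.$$

* **Both $g$ and the smoothness known.** Use $f_{n,\hat k}(x)$, where $\hat k$ is the smallest minimizer of $Ba_k^\beta+e_k/a_k$ over $\mathcal K_n$.
* **Only the smoothness known.** Use $\hat f^S_n(x)=\operatorname{clip}(I_1,\dots,I_n)$, where
$$I_k=\Big[f_{n,k}(x)-Ba_k^\beta,\ \inf_{0<t\le a_k}\Big(\frac k{2nt}+Bt^\beta\Big)\Big].$$
* **Only $g$ known.** Obtain $\hat f_n^G(x)$ by clipping through the intervals
$$J_k=\Big[\frac{(k-2ne_k)_+}{2na_k},\ \frac{k+2ne_k}{2na_k}\Big],\qquad k\in\mathcal K_n,$$
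in decreasing order of $k$. Define $\hat f_n^U(x)$ in the same way, but with all $k=n,\dots,1$ and with $d_n$ in place of $e_k$.

**Theorem 3.2.** *Let the sequence be WOD($g$), with $f\in H_x(\beta,L)$, $f(x)>0$ and $0<q<1$.*

*(i) If $k_n/n\to0$ and $k_n^2/(n\ell_n)\to\infty$, then*
$$|f_{n,k_n}(x)-f(x)|\preceq B\Big(\frac{k_n}{2nf(x)}\Big)^\beta+\frac{2nf(x)\varepsilon_n}{k_n}.$$
*Moreover, $|f_{n,\hat k}(x)-f(x)|\preceq R_n$.*

*(ii) $|\hat f^S_n(x)-f(x)|\preceq2^{1/(\beta+1)}R_n$. For an independent sequence, the same error is $\preceq C(\ln n/n)^{\beta/(2\beta+1)}$ with $C=C(\beta,L)$.*

*(iii) $|\hat f^G_n(x)-f(x)|\preceq2^{\beta/(\beta+1)}R_n$. If $f$ is bounded and constant near $x$, the same error is $o_c(R_n)$.*

**Remark 3.1.** Part (i) sharpens Theorem 3.2 of [9], and Theorem 3.3 below shows that its constant for $\hat k$ is optimal. The estimator in (ii) does not involve $g$. It has the usual independent-sample rate, up to a logarithm, when the sample happens to be independent.

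*Proof.* All estimates hold for large $n$, outside events with summable probabilities, and all $o(1)$ terms are deterministic. Almost surely every $a_k$ is positive.

(i) By (2.1),
$$|f_{n,k}(x)-f(x)|\le Ba_k^\beta+S_k/a_k.\tag{3.1}$$
For $k_n$ as stated, Lemma 2.2(3) gives $S_{k_n}\le(1+o(1))\varepsilon_n=o(k_n/n)$. Thus $\mu(a_{k_n})\sim k_n/n$. Since $\mu$ is nondecreasing and $\mu(h)\sim2f(x)h$ as $h\to0$,
$$a_{k_n}\sim k_n/(2nf(x)).\tag{3.2}$$
This proves the first assertion.

By Lemma 2.2(1) and (3), we may assume that $\|F_n-F\|\le d_n\le\omega_n$, and that $S_k\le s_n(k/n)\le e_k$ for all $k\in\mathcal K_n$. Then (3.1) bounds the error of $f_{n,\hat k}$ by $\min_{k\in\mathcal K_n}(Ba_k^\beta+e_k/a_k)$.

Let $h_n$ minimize $Bh^\beta+\varepsilon_n/h$. Then $h_n\to0$ and $\varepsilon_n=o(h_n)$. Choose $k_n\in\mathcal K_n$ with $k_n\sim2nf(x)h_n$. By (3.2), $a_{k_n}\sim h_n$, and clearly $e_{k_n}\sim\varepsilon_n$. The minimum is therefore at most $(1+o(1))R_n$.

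(ii) We first prove a deterministic bound, which needs only $f\in H_x(\beta,L)$. If $k=N(h)<n$, then
$$|\hat f_n^S(x)-f(x)|\le E:=\max\Big\{2Bh^\beta+\frac{Z(h)+1/(2n)}h,\ \sup_{t>h}\frac{Z(t)}t\Big\}.\tag{3.3}$$
Write $I_j=[l_j,u_j]$. For $j>k$ we have $a_j>h$ and $j\le N(a_j)$. So (2.1) gives
$$u_{k+1}\le\frac{k+1}{2nh}+Bh^\beta\le f(x)+E,\qquad l_j\le f(x)+\frac{Z(a_j)}{a_j}\le f(x)+E.$$
Lemma 2.3 yields the upper bound.

For the lower bound, put $\lambda=k/(2nh)-Bh^\beta$, so that $\lambda\ge f(x)-E$. If $k=0$, then $\hat f^S_n(x)\ge0\ge\lambda$. Otherwise $l_k\ge\lambda$. Let $j>k$. The expression $j/(2nt)+Bt^\beta$ is at least $\lambda$ for $t\le h$. For $h<t<a_j$ it is at least $f(x)-Z(t)/t$, because $j>N(t)$. By continuity, $u_j\ge f(x)-E$. Lemma 2.3 now proves (3.3).

Let $h$ minimize $2Bh^\beta+\varepsilon_n/h$. The minimum equals
$$(1+1/\beta)\varepsilon_n/h=2^{1/(\beta+1)}R_n.$$
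By Lemma 2.2, we have $N(h)<n$, $Z(h)\le(1+o(1))\varepsilon_n$ and
$$\sup_{t>h}Z(t)/t\le\max\{3\varepsilon_n/(2h),\ d_n/\delta\}.$$
Here $3/2\le1+1/\beta$ and $d_n=o(\varepsilon_n/h)$, so (3.3) proves the first assertion.

For independent samples take $h=(\ln n/n)^{1/(2\beta+1)}$. Lemma 2.2(4) and $\mu(t)\le(1+4B)t$ give $\sup_{t\ge h}Z(t)/t\le Ch^\beta$. Apply (3.3) again.

(iii) Suppose that $S_j\le e_j$ for all $j\in\mathcal K_n$. Then $J_j$ has length at most $2e_j/a_j$ and contains $\mu(a_j)/(2a_j)$, which is within $Ba_j^\beta$ of $f(x)$. The intervals used after $J_k$ have $a_j\le a_k$. So Lemma 2.3 gives
$$|\hat f_n^G(x)-f(x)|\le Ba_k^\beta+2e_k/a_k\qquad(k\in\mathcal K_n).$$
Choosing $k$ as in (i), with $2\varepsilon_n$ in place of $\varepsilon_n$, gives the bound $R(2\varepsilon_n)=2^{\beta/(\beta+1)}R_n$.

This argument is valid for every $\beta>0$. A bounded density that is constant near $x$ satisfies the defining inequality of $H_x(3,L')$ for some $L'$. Its error is therefore of order $\varepsilon_n^{3/4}=o(R_n)$. □

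For the lower bounds, fix $x,\beta,L,g$ and $q\in(0,1)$. Let $\mathcal P$ consist of the laws of WOD($g$) sequences with $f\in H_x(\beta,L)$, $f(x)>0$ and $F(x)=q$. Let $\mathcal P_{\rm ind}$ be its independent members. Let $\mathcal P_{\rm flat}$ be the members whose density is infinitely differentiable, compactly supported and constant near $x$.

**Theorem 3.3.** *Assume (G). Let $\tilde f_n$ be any measurable function of $X_1,\dots,X_n$, and put $\Delta_n=|\tilde f_n-f(x)|$. In (i)–(iii), suppose that $\Delta_n\preceq CR_n$ under every law in $\mathcal P$.*

*(i) $C\ge1$.*

*(ii) If $\Delta_n=o_c(R_n)$ under every law in $\mathcal P_{\rm ind}$, then $C\ge2^{1/(\beta+1)}$.*

*(iii) If $\Delta_n=o_c(R_n)$ under every law in $\mathcal P_{\rm flat}$, then $C\ge2^{\beta/(\beta+1)}$.*

*(iv) No estimator has $\Delta_n=o_c(R_n)$ under every law in $\mathcal P_{\rm ind}\cup\mathcal P_{\rm flat}$.*

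**Remark 3.2.** By Theorem 3.2, the estimators $f_{n,\hat k}$, $\hat f^S_n$ and $\hat f^G_n$ satisfy the hypotheses of (i), (ii) and (iii) respectively, with equality in the conclusion.

The extra hypotheses are forced by adaptation. An estimator with error of order $R_n$ for every $g$ satisfies the hypothesis of (ii) for $g(n)=e^{\sqrt n}$. An estimator that attains the order $R_n$ for smoothness $2$ and every $L$ satisfies the hypothesis of (iii) for each $\beta<2$. This gives the table in Section 1. These lower bounds concern complete convergence; we make no such claim for almost sure convergence.

*Proof.* In each case we use two options $(\alpha,\gamma)$ and $(\alpha',\gamma')$ with the same sum $c=\alpha+\gamma=\alpha'+\gamma'$. Put $b=\max(|\gamma|,|\gamma'|)$ and $\Gamma=|\alpha-\alpha'|b^{-\beta/(\beta+1)}$.

| Case | First option | Second option | $\Gamma$ |
|---|---|---|---|
| (i) | $(1,-1)$ | $(-1,1)$ | $2$ |
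| (ii) | $(-1,2)$ | $(1,0)$ | $2^{1/(\beta+1)}$ |
| (iii) | $(1,-\frac12)$ | $(0,\frac12)$ | $2^{\beta/(\beta+1)}$ |
| (iv) | $(1,0)$ | $(0,1)$ | $1$ |

Fix $D,D'>0$ with $D+D'<\Gamma$, and then $\kappa\in[\frac12,1)$ with $D+D'<\kappa^3\Gamma$.

*Step 1: the perturbation.* Choose a smooth, compactly supported $\chi:(0,1)\to[0,1]$ with $\int_0^1\beta s^{\beta-1}\chi(s)\,ds\ge\kappa$. Put
$$\phi^+(t)=\int_{\min(|t|,1)}^1\beta s^{\beta-1}\chi(s)\,ds.$$
Let $\phi^-$ be even and smooth, with values in $[0,1]$, compact support in $\{|t|>2^{1/\beta}\}$, and the same integral as $\phi^+$.

Then $\phi=\kappa(\phi^+-\phi^-)$ is even and smooth. It is constant on some $[-r,r]$ with $0<r<1$, and it is supported in some $(-w,w)$. Also $|\phi|\le1$, $\int\phi=0$, and
$$\phi(0)\ge\kappa^2,\qquad|\phi(t)-\phi(0)|\le\kappa|t|^\beta,\qquad\Big|\int_{-\infty}^t\phi\Big|\le\frac{\kappa\beta}{\beta+1}.$$

Take a smooth, compactly supported density $f_0$ that is constant and positive near $x$ and has mass $q$ to the left of $x$. After a dilation about $x$, we may assume that $f_0\in H(\beta,(1-\kappa)L/2)$.

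Define $h_j$ by $bL\beta h_j^{\beta+1}/(\beta+1)=\varepsilon_{n_j}$, and set
$$\phi_j(y)=Lh_j^\beta\phi\Big(\frac{y-x}{h_j}\Big),\qquad W_j=(x-wh_j,x+wh_j],\qquad\rho_j=L\sum_{i>j}h_i^\beta.$$
Then $Lh_j^\beta=b^{-\beta/(\beta+1)}R_{n_j}$. Let $n_j$ increase so fast that Lemma 2.5 applies and the following hold:

- $\kappa n_j\ge n_{j-1}$ and $\prod_{j\ge1}(1-2/n_j)\ge0.9$;
- $f_0$ is constant on $W_1$, $3\rho_0<f_0(x)$ and $2f_0(x)|W_1|\le\delta$;
- $W_{j+1}\subset[x-rh_j,x+rh_j]$ and $2f_0(x)n_{j-1}|W_j|\le0.01$;
- $\rho_j\le(1-\kappa)L(rh_j)^\beta/4$ for $j\ge1$, and $\rho_j=o(h_j^\beta)$.

*Step 2: a family of laws.* For any $|\alpha_j|\le1$ and $|\gamma_j|\le b$, put
$$f=f_0+\sum_j\alpha_j\phi_j,\qquad\psi_j=\gamma_j\phi_j.$$
Then $f$ is a density with $F(x)=q$ and $f(x)>0$, and $\psi_j$ is admissible for $(f,W_j,\kappa\varepsilon_{n_j})$.

Given $t>0$, let $j$ be the first index with $rh_j<t$. The earlier perturbations are constant on $[x-t,x+t]$, so
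$$\Big|\sum_i\alpha_i(\phi_i(x\pm t)-\phi_i(x))\Big|\le\kappa Lt^\beta+2\rho_j\le\frac{1+\kappa}2Lt^\beta.$$
Hence $f\in H_x(\beta,L)$, and Lemma 2.5 gives a law $P\in\mathcal P$.

*Step 3: a common component.* Put $f^{(j)}=f_0+\sum_{i<j}\alpha_i\phi_i$. Let $Q_j$ be the product law on $\mathbb R^{n_j}$ whose first $n_{j-1}$ coordinates have density $f^{(j)}$ and whose other coordinates have density $f^{(j)}+c\phi_j$.

Let $E_j$ be the event that the first $n_{j-1}$ coordinates avoid $W_j$, and that block $j$ avoids $W_{j+1}$ and lies in its set $T$ from Lemma 2.4. By Step 1, $Q_j(E_j)\ge0.97$. Both $Q_j$ and $E_j$ depend only on $\alpha_1,\dots,\alpha_{j-1}$, because the perturbations with index at least $j$ do not change $F$ at the endpoints of $W_j$.

Suppose that $(\alpha_j,\gamma_j)$ is either option. Then $f=f^{(j)}$ outside $W_j$, and $f+\psi_j=f^{(j)}+c\phi_j$ outside $W_{j+1}$. In (2.2), keep only the first term for the earlier blocks and only the $f+\psi_j$ term for block $j$. For every Borel set $V\subset\mathbb R^{n_j}$ this gives
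$$P((X_1,\dots,X_{n_j})\in V)\ge0.9\,n_j^{-1}Q_j(V\cap E_j).\tag{3.4}$$
This holds whatever the values of $\alpha_i$ for $i>j$ and of $\gamma_i$ for $i\ne j$.

*Step 4: choosing the options.* Put $\theta=f^{(j)}(x)+\alpha\phi_j(x)$ and $\theta'=f^{(j)}(x)+\alpha'\phi_j(x)$. Under the two options, $f(x)$ is within $\rho_j$ of $\theta$ and of $\theta'$ respectively.

For $\kappa n_j<n\le n_j$ we have $R_n\le R_{n_j}/\kappa$. So for large $j$,
$$|\theta-\theta'|\ge\kappa^2\Gamma R_{n_j}>(D+D')R_n+2\rho_j.$$
For each such $n$, at least one of the events
$$\{|\tilde f_n-\theta|>DR_n+\rho_j\},\qquad\{|\tilde f_n-\theta'|>D'R_n+\rho_j\}$$
must occur. For one of the two options, the corresponding $Q_j(\,\cdot\cap E_j)$-probabilities therefore sum over these $n$ to at least $0.45(1-\kappa)n_j$.

Choose that option recursively at each large $j$, and choose arbitrarily at the finitely many other $j$. Let $D_j$ be $D$ or $D'$ according to the choice. By (3.4), for all large $j$,
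$$\sum_{\kappa n_j<n\le n_j}P(\Delta_n>D_jR_n)\ge0.4(1-\kappa).\tag{3.5}$$
This bound for a given $j$ remains true if any $\gamma_i$ with $i\ne j$ are reset to zero.

*Step 5: conclusion.* For (i), if $C<1$, take $D=D'\in(C,1)$. Then (3.5) is a contradiction.

For (ii) and (iii), suppose that $C<\Gamma$, and take $D\in(C,\Gamma)$ and $D'$ small. By (3.5), the first option is chosen only finitely often. In (ii), resetting the finitely many nonzero $\gamma_j$ to zero gives a law in $\mathcal P_{\rm ind}$. In (iii), only finitely many $\alpha_j$ are nonzero, so the law is in $\mathcal P_{\rm flat}$. In both cases (3.5) contradicts $\Delta_n=o_c(R_n)$.

For (iv), take $D=D'=\frac13$. If the first option is chosen infinitely often, reset all $\gamma_j$ to zero. The resulting law is in $\mathcal P_{\rm ind}$ and satisfies (3.5) at those stages. Otherwise the law is in $\mathcal P_{\rm flat}$. Either way $\Delta_n=o_c(R_n)$ fails. □

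We turn to uniform rates, for which no positivity of $f$ is needed.

**Theorem 3.4.** *Let the sequence be WOD($g$) with $f\in H(\beta,L)$. Then*
$$\|\hat f^S_n-f\|\preceq2^{1/(\beta+1)}R(d_n),\qquad\|\hat f^U_n-f\|\preceq2^{\beta/(\beta+1)}R(d_n).$$
*For an independent sequence, $\|\hat f_n^S-f\|\preceq C(\ln n/n)^{\beta/(2\beta+1)}$. Under (G), no estimator has uniform error $o_c(R(d_n))$ for all WOD($g$) sequences with $f\in H(\beta,L)$.*

*Proof.* By Lemma 2.2(1), we may assume that $\|F_n-F\|\le d_n$. Then $Z(t)\le d_n$ and $S_j\le d_n$ for all $x,t,j$. For any deterministic $h\to0$, we eventually have $N(h)/n\le(1+4B)h+2d_n<1$ for all $x$. So (3.3) gives
$$\|\hat f_n^S-f\|\le2Bh^\beta+\frac{d_n+1/(2n)}h.$$
Optimizing over $h$ proves the first bound. The argument for independent samples in Theorem 3.2(ii) is already uniform in $x$.

For $\hat f^U_n$, let $k=N(h)$. Every $J_j$ with $j\le k$ meets $[f(x)-Bh^\beta,f(x)+Bh^\beta]$. Indeed, if $a_j>0$, it contains $\mu(a_j)/(2a_j)$. If $a_j=0$, then $j\le2nd_n$ and $J_j=[0,\infty]$.

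The upper endpoint of $J_{k+1}$ is at most $(k+1+2nd_n)/(2nh)$. If $k>2nd_n$, the lower endpoint of $J_k$ is at least $(k-2nd_n)/(2nh)$. If $k\le2nd_n$, this last number is nonpositive, while $\hat f^U_n\ge0$. Lemma 2.3 and (2.1) now give
$$\|\hat f_n^U-f\|\le Bh^\beta+\frac{2d_n+1/(2n)}h.$$
Optimizing over $h$ proves the second bound.

For the lower bound, use the construction for Theorem 3.3(i) with $q=D=D'=\frac12$ and $\kappa=0.9$, and with a small $L'$ in place of $L$. Consider a second difference of $\sum_j\alpha_j\phi_j$ with step $t$, at any point.

The terms with $h_j\le t$ contribute at most $4L'\sum_{h_j\le t}h_j^\beta\le8L't^\beta$. For the terms with $h_j>t$, the second derivatives are nonzero on disjoint sets and are bounded by $L'\|\phi''\|t^{\beta-2}$. These terms contribute at most $L'\|\phi''\|t^\beta$. Hence $f\in H(\beta,L)$ when $L'$ is small, and (3.5) completes the proof. □

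**Corollary 3.1.** *If the sequence is WOD($g$) and $f$ is $L$-Lipschitz, then $\hat f^S_n$ (with $\beta=1$) and $\hat f^U_n$ both have uniform error*
$$\preceq\sqrt{8L}\,(\ell_n/n)^{1/4}.$$

**Remark 3.3.** Corollary 3.2 of [9] gives the order $(\ell_n/n)^{1/6}$ under the same assumptions. The estimator $\hat f^U_n$ uses only $g$, which is the information used there. The estimator $\hat f^S_n$ uses $L$ instead of $g$.

By Theorem 3.3(iv), we cannot dispense with both inputs and retain the complete rates. For almost sure convergence, we can.

**Theorem 3.5.** *There is one sequence of estimators $\hat f_n^*$, depending only on the data, with the following property. Let $\beta\in(0,2]$ and $\nu\in[0,1)$ be rational. If the sequence is WOD($g$) with $\ell_n=O(n^\nu+\ln n)$, and $f\in H(\beta,L)$ for some $L$, then*
$$\|\hat f_n^*-f\|=O\Big(\Big(\frac{n^\nu+\ln n}n\Big)^{\beta/(2\beta+2)}\Big)\quad a.s.$$

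*Proof.* Enumerate the triples $(\beta_i,\nu_i,m_i)$ with $\beta_i,\nu_i$ rational in the stated ranges and $m_i\in\mathbb N$. Put $\delta_{i,s}=\sqrt{(s^{\nu_i}+\ln s)/s}$, and write $N_s$ for the count $N$ based on $X_1,\dots,X_s$. Define
$$C_{i,n}(x)=\Big\{\theta\in\mathbb R:\Big|\frac{N_s(h)}{2s}-h\theta\Big|\le m_i(h^{\beta_i+1}+\delta_{i,s})\ \text{ for all }h>0,\ s\le n\Big\}.$$
These are compact, possibly empty intervals that decrease in $n$. Taking $s=n$ and $h^{\beta_i+1}=\delta_{i,n}$ bounds their length by $4m_i\delta_{i,n}^{\beta_i/(\beta_i+1)}$.

Call $i$ *alive* at time $n$ if $C_{i,n}(x)\ne\emptyset$ for every $x$. This is a semialgebraic, hence measurable, condition on the sample. Obtain $\hat f^*_n(x)$ by clipping through $C_{i,n}(x)$ for the alive indices $i\le n$, in decreasing order of $i$.

By Lemma 2.2(1) and the Borel–Cantelli lemma, almost every sample path has $\|F_s-F\|=O(\sqrt{(s^\nu+\ln s)/s})$. Fix such a path. By (2.1), there is an index $i_0$ with $(\beta_{i_0},\nu_{i_0})=(\beta,\nu)$ such that $f(x)\in C_{i_0,n}(x)$ for all $x$ and $n$.

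Suppose that $i$ stays alive forever. For each $x$ there is then some $\theta\in\bigcap_nC_{i,n}(x)$. Letting $s\to\infty$ gives $|\mu(h)/(2h)-\theta|\le m_ih^{\beta_i}$, and letting $h\to0$ gives $\theta=f(x)$. Every other index is dead from some time on.

Hence, for large $n$, all alive intervals with $i\le i_0$ contain $f(x)$, for every $x$. By Lemma 2.3, the error at $x$ is at most the length of $C_{i_0,n}(x)$. □
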